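# Algebraicity of Bregman Divergences with Unbiased Estimation Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bregman divergences on $\mathbb R^d$ whose $f$-separable estimation equation is unbiased for every $f$ without a bias correction term. The model may be an exponential family, or any model that depends on the parameter only through the divergence and a normalization constant. We prove that the gradient of the generating convex function must be algebraic. The gradient map and its inverse have at most $2^d$ branches, and the bound is attained by the inverse. We deduce that in each dimension these divergences form finitely many finite-dimensional families. No assumption is made on symmetry, tails, or the shape of the convex domain. The same conclusions hold for multivariate exponential families with an exact renormalized saddlepoint approximation.

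## I. Introduction

A simple way to make an estimator robust is to pass the loss of each observation through a concave increasing function $f$. When the loss is a Bregman divergence $d_\phi$, this gives the $f$-separable Bregman distortion measure [1], [4], with estimation equation

$$\frac1n\sum_{i=1}^n f'(d_\phi(x_i,\theta))(x_i-\theta)=0. \tag{1}$$

This equation is unbiased when

$$\mathbb E_\theta\big[f'(d_\phi(X,\theta))(X-\theta)\big]=0. \tag{2}$$

Otherwise a correction term is needed, and it is rarely computable in closed form. Kobayashi and Watanabe proved (2), subject to integrability, for the Mahalanobis and Itakura–Saito (IS) distances [1], [2] and for sums of inverse divergences [3]. They noted in [3] that the combinations of divergence and model with this property are unknown in general.

For one-dimensional exponential families, the problem has been solved in other formulations. The normal, gamma and inverse Gaussian families are the only ones whose likelihood ratio tests coincide with the optimal unbiased tests [5]. They are also the only ones whose renormalized saddlepoint approximation is exact [6], [7]. A dual list describes horizon-independent minimax prediction [8]. These results rest on an ordinary differential equation, whose solutions have finitely many parameters.

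For $d\ge2$, that equation becomes a partial differential equation with infinitely many degrees of freedom. Transformation models and reproductive models supply examples [9], [10], but a classification is lacking; see [11]. Kontsevich and Odesskii [12] studied the related condition that a Laplace expansion consist of one term. They classified the case $d=1$ and obtained partial results for $d=2$. To our knowledge, it was not known for any $d\ge2$ whether the solutions of the statistical problem depend on finitely many parameters.

In this paper, we prove that they do, in every dimension. We first identify (2) with exactness of the saddlepoint approximation. Our main result is that this forces $\nabla\phi$ to be algebraic, of degree bounded in terms of $d$ alone. We then bound the number of branches by $2^d$ and derive the finiteness theorem. We do not obtain an explicit list of the families for $d\ge2$.

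## II. $f$-Separable Bregman Distortion Measures

Let $\Omega\subseteq\mathbb R^d$ be open and convex. Throughout, $\phi\in C^\infty(\Omega)$ has a positive definite Hessian, with inverse $(\phi^{kl})$. We write

$$d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\langle x-\theta,\nabla\phi(\theta)\rangle,\qquad \eta=\nabla\phi,\qquad h=\sqrt{\det\nabla^2\phi}.$$

The stationary points of $\frac1n\sum_i f(d_\phi(x_i,\theta))$ are the solutions of (1). We consider the models

$$P_\theta(dx)=\frac1{C(\theta)}\,g(d_\phi(x,\theta))\,\nu(dx),\qquad\theta\in\Omega, \tag{3}$$

where $\nu$ is a nonzero Radon measure on $\Omega$, and $g\ge0$ is positive and continuous near $0$. The choice $g(z)=e^{-z}$ gives exponential families. The elliptical and IS distributions of [1] and the inverse Gaussian type distributions of [3] also have the form (3). We do not treat carriers $\nu$ that depend on $\theta$, such as those of the general continuous Bregman distributions of [1].

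**Definition 1 (Correction-free model).** The model (3) is *correction-free* if every point of $\Omega$ has a neighborhood $V$ and a number $t_0>0$ such that (2) holds for all $\theta\in V$ and all nondecreasing $C^1$ functions $f$ that are constant on $[t_0,\infty)$.

This involves only small Bregman balls. It holds whenever (2) is true for all strictly increasing $f$ for which the expectation exists, as one sees by subtracting two such functions.

## III. Relation to Saddlepoint Approximation

Let $\chi$ be a smooth cutoff function equal to $1$ near $\theta$. As $\varepsilon\downarrow0$, Laplace's method gives

$$(2\pi\varepsilon)^{-d/2}\int e^{-d_\phi(x,\theta)/\varepsilon}h(x)\chi(x)\,dx\ \sim\ 1+\sum_{n\ge1}z_n(\theta)\varepsilon^n. \tag{4}$$

Each $z_n$ is a polynomial in $1/\det\nabla^2\phi$ and the derivatives of $\phi$. For an exponential family, the left side is the mass near $\theta$ of the saddlepoint density for sample size $1/\varepsilon$.

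**Definition 2 (Exact function).** The function $\phi$ is *exact* if every $z_n$ is constant.

The constants need not vanish. For the IS distance, (4) is Stirling's series.

**Theorem 1.** *The model (3) is correction-free if and only if $\phi$ is exact and $\nu$ is a constant multiple of $h(x)\,dx$. Every exact function is real analytic.*

Thus the divergence determines the carrier, and $g$ plays no role. For one-dimensional exponential families, this equivalence is implicit in [5] and [7]. All proofs of theorems are in the Appendix.

## IV. Conditions for Unbiased Estimation Equation

### A. Algebraicity

**Theorem 2.** *For every $d$ there is an integer $D=D(d)$ with the following property. If $\phi$ is exact, then the Zariski closure in $\mathbb C^{2d}$ of $\{(x,\nabla\phi(x)):x\in\Omega\}$ has dimension $d$ and degree at most $D$.*

In particular, each $\partial_i\phi$ satisfies a nontrivial polynomial equation $P_i(x,\partial_i\phi(x))=0$ of degree at most $D$. The function $\phi$ itself may be transcendental, as $-\log x$ shows.

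The proof compares two dimension counts. If $\nabla\phi$ were transcendental, polynomials in $(x,\eta)$ would realize many Taylor expansions normal to a certain real submanifold. Exactness confines the leading terms of related expansions to polyharmonic polynomials, and there are too few of these.

We construct the submanifold by adapting the differentiation and gap arguments of Ein, Küchle and Lazarsfeld [13] to a graph not yet known to be algebraic; see also [14], [15]. Proving algebraicity by bounding vanishing orders is a classical method; see [16]. We use the action of differential operators on Laplace expansions as in [12].

The resulting $D(d)$ is computable but very large. The number of branches has a much better bound. Let $K=\mathbb R(x,\eta)$ be the field generated by the functions $x_i$ and $\eta_i=\partial_i\phi$.

**Theorem 3.** *If $\phi$ is exact, then*

$$[K:\mathbb R(x)]\le2^d,\qquad [K:\mathbb R(\eta)]\le2^d.$$

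*The second bound is attained for every $d$.*

#### 1) Example: Multitype inverse Gaussian distribution

Let $r\in(0,\infty)^d$, and let $B$ be a $d\times d$ matrix with nonnegative entries. On $(0,\infty)^d$, put

$$v_i(x)=\frac{(r+Bx)_i}{x_i},\qquad \phi(x)=\frac12\sum_i x_iv_i(x)^2.$$

The matrix $L(v)=\operatorname{diag}(v)-B$ satisfies $L(v)x=r$, so it is a nonsingular M-matrix. Differentiation gives

$$\eta_i=(B^{\rm T}v)_i-\tfrac12v_i^2,\qquad \nabla^2\phi=L^{\rm T}\operatorname{diag}(x)^{-1}L,\qquad d_\phi(x,\theta)=\tfrac12\sum_ix_i\big(v_i(x)-v_i(\theta)\big)^2.$$

This is the divergence of the multitype inverse Gaussian laws of [17], [18].

In the variable $v(\theta)$, the integral $\int e^{-d_\phi(x,\theta)/\varepsilon}\,d\eta(\theta)$ is Gaussian with diagonal covariance. Its amplitude $\det L(v)$ is affine in each $v_i$, so its expansion is the single term $(2\pi\varepsilon)^{d/2}h(x)$. Fourier inversion preserves the property of having a single term [12, Remark 1.3]. Hence all $z_n$ vanish. For $B=0$ this is also immediate, because the integrand of (4) is a product of inverse Gaussian densities.

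Here $K=\mathbb R(v)$. The $d$ quadratic equations determining $v$ from $\eta$ have no solutions at infinity. By Bézout's theorem, $[K:\mathbb R(\eta)]=2^d$.

#### 2) Example: Hyperboloid distribution

The gradient need not be rational. On the forward light cone of $\mathbb R^3$, let $\rho(x)=(x_1^2-x_2^2-x_3^2)^{1/2}$. Take $\phi=-\log(\rho-1)$ on $\{\rho>1\}$. This is the divergence of the hyperboloid distribution [19].

Let $(\alpha,\omega)$ be the hyperbolic polar coordinates of $x/\rho(x)$ about $\theta/\rho(\theta)$, and put

$$s=\frac{\rho(x)-1}{\rho(\theta)-1},\qquad t=\frac{\rho(x)(\cosh\alpha-1)}{\rho(\theta)-1}.$$

Then $h=\rho^{-1}(\rho-1)^{-2}$, and

$$d_\phi(x,\theta)=s-1-\log s+t,\qquad h\,dx=s^{-2}\,ds\,dt\,d\omega.$$

Neither expression involves $\theta$, so $\phi$ is exact. The field $K=\mathbb R(x,\rho)$ has degree two over $\mathbb R(x)$.

### B. Finiteness

**Theorem 4.** *Let $N_d=D(d)^2+1$.*

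1. *Two exact functions on $\Omega$ with the same Taylor polynomial of degree $N_d$ at one point are equal.*
2. *The Taylor polynomials of degree $N_d$ at the origin of the exact functions defined near the origin form a semialgebraic set.*

A semialgebraic set is a finite union of connected manifolds. Hence the germs of divergences that admit a correction-free model form finitely many finite-dimensional families. This is the counterpart in dimension $d$ of the list of three families in [5]–[7].

### C. Exponential families

**Corollary 1.** *Consider a steep natural exponential family on $\mathbb R^d$ with cumulant function $\psi$, mean domain $\Omega$, and convex conjugate $\phi=\psi^*$. Assume one of the following.*

1. *The renormalized saddlepoint density of the sample mean is exact for infinitely many sample sizes.*
2. *$P_\theta(\Omega)=1$, and the law of $d_\phi(X,\theta)$ under $P_\theta$ does not depend on $\theta$.*
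3. *$P_\theta(\Omega)=1$, and the likelihood ratio test of every simple hypothesis is unbiased at every threshold.*

*Then $\phi$ is exact, so Theorems 2–4 apply. In particular, the natural parameter and the entries of the variance function are algebraic functions of the mean, with at most $2^d$ branches.*

*Proof.* In case 1, the density is $c_nh(x)e^{-nd_\phi(x,\theta)}$. Exponential tilting shows that $c_n$ does not depend on $\theta$. Integrating and applying Laplace's method shows that the coefficients in (4) are constant.

In cases 2 and 3, the function $\theta'\mapsto P_{\theta'}(d_\phi(X,\theta')\le t)$ is constant, or the function $\theta'\mapsto P_{\theta'}(d_\phi(X,\theta)\le t)$ is stationary at $\theta$, respectively. The first gives (5) of Appendix A. The second gives $\mathbb E_\theta[(X-\theta)\mathbf 1\{d_\phi(X,\theta)\le t\}]=0$ for all $t$. In both cases the model is correction-free.

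Finally, $K$ is closed under differentiation, so it contains the entries $\phi^{kl}$ of the variance function. ∎

The criterion used in [8] requires $\int e^{-n\,\mathrm{KL}(\eta_0\|\eta)}\sqrt{\det\nabla^2\psi(\eta)}\,d\eta$ to be finite and independent of $\eta_0$ for all large $n$. This makes $\psi$ exact, so the theorems apply to it as well.

### D. Discussion: role of convexity

The coefficients $z_n$ make formal sense for any nondegenerate Hessian, but the theorems then fail. For $\phi=x_1x_2+F(x_1)$, the function $h$ is constant and $\phi^{11}=0$. All $z_n$ therefore vanish, for arbitrary $F$. Finiteness thus depends on positive definiteness, and does not follow merely from having infinitely many equations.

## V. Conclusion

We showed that a Bregman divergence admitting a correction-free model has an algebraic gradient of bounded degree, and that these divergences form finitely many finite-dimensional families in each dimension. The same holds for exponential families with exact saddlepoint approximations or pivotal deviances. It remains open to list the families for $d\ge2$ and to determine the largest value of $[K:\mathbb R(x)]$.

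## Appendix

### A. Proof of Theorem 1

Let $B(\theta,t)=\{x:d_\phi(x,\theta)\le t\}$. For $\theta$ in a small ball $V$ and $t\le t_0$ small, these sets lie in a fixed compact subset of $\Omega$. If $F\in C^1(\mathbb R_+)$ vanishes on $[t_0,\infty)$, then

$$\nabla_\theta\int F(d_\phi(x,\theta))\,\nu(dx)=-\nabla^2\phi(\theta)\int F'(d_\phi(x,\theta))(x-\theta)\,\nu(dx).$$

The functions $gf'$, with $f$ as in Definition 1, span exactly the space of such $F'$. Hence the model is correction-free if and only if, locally in $\theta$ and for small $t$,

$$\nu(B(\theta,t))=v(t)\quad\text{does not depend on }\theta. \tag{5}$$

Assume (5). We use the averaging argument for uniformly distributed measures [20]. For $\zeta\in C_c(V)$, Fubini's theorem gives

$$v(t)\int\zeta\,d\theta=\int\nu(dx)\int_{\{\theta:\,d_\phi(x,\theta)\le t\}}\zeta(\theta)\,d\theta.$$

As $t\to0$, the inner integral divided by $t^{d/2}$ converges uniformly to a fixed positive multiple of $\zeta(x)/h(x)$. Thus $\nu=c\,h\,dx$ on $V$. Since $\Omega$ is connected and $\nu\neq0$, this holds on $\Omega$ with one constant $c>0$. By (5), the expansion (4) does not depend on $\theta$, so $\phi$ is exact.

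Now let $\phi$ be exact. The fourth derivatives enter $z_1$ through $\sum\phi^{ij}\phi^{kl}\phi_{ijkl}$, with coefficient $\frac14$ from the amplitude $h$ and $-\frac18$ from the exponent. Hence

$$z_1=\tfrac18\sum\phi^{ij}\phi^{kl}\phi_{ijkl}+(\text{a rational function of the second and third derivatives}).$$

The equation $z_1=\text{const}$ is analytic and elliptic, and smooth solutions of such equations are real analytic [21].

By the analytic Morse lemma with parameters, $t^{-d/2}\int_{B(\theta,t)}h\,dx$ is a power series in $t$ that converges for small $t$, locally uniformly in $\theta$. Comparison with (4) shows that its $n$th coefficient is $(2\pi)^{d/2}z_n/\Gamma(n+1+d/2)$, where $z_0=1$. So $\nu=c\,h\,dx$ satisfies (5). ∎

### B. Detail of the Laplace expansion

From now on, $\phi$ is exact. For a smooth function $a$, let $Ta(\theta)=\sum_n\varepsilon^nT_na(\theta)$ be the asymptotic expansion of

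$$\frac{\int a(x)\,e^{-d_\phi(x,\theta)/\varepsilon}h\chi\,dx}{\int e^{-d_\phi(x,\theta)/\varepsilon}h\chi\,dx}. \tag{6}$$

We use standard properties of Laplace expansions [22, Sec. 7.7]. They may be differentiated termwise in $\theta$. The operator $T_0$ is the identity, and $T_n$ is a differential operator of order $2n$ with analytic coefficients and principal part

$$\frac1{n!}\Big(\frac12\sum_{k,l}\phi^{kl}\partial_k\partial_l\Big)^n. \tag{7}$$

Extend $T$ linearly to formal series in $\varepsilon$. It is invertible, and $T1=1$. Define

$$Q_l=\eta_l-\varepsilon\big(\partial_l+(\partial_l\log h)\big),\qquad X_l=x_l+\varepsilon\sum_k\phi^{lk}\partial_k.$$

**Lemma 1.** *We have $T(Q_la)=\eta_lTa$ and $T(x_la)=X_lTa$.*

*Proof.* The first identity is integration by parts, using $\partial_{x_l}d_\phi(x,\theta)=\eta_l(x)-\eta_l(\theta)$. For the second, differentiate (6) using

$$\sum_k\phi^{lk}(\theta)\,\partial_{\theta_k}d_\phi(x,\theta)=\theta_l-x_l.$$

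The denominator contributes nothing, because $\phi$ is exact. ∎

Let $M_m$ be the complex span of the elements $\varepsilon^ix^\alpha Q^\beta1$ with $i+|\alpha|+|\beta|\le m$. Lemma 1 gives $T(\varepsilon^ix^\alpha Q^\beta1)=\varepsilon^iX^\alpha\eta^\beta$. Therefore

$$a\in M_m\ \Longrightarrow\ a\text{ and }Ta\text{ are polynomials in }\varepsilon\text{ of degree at most }m. \tag{8}$$

Moreover, every polynomial in $(x,\eta)$ of degree at most $m$ is the value at $\varepsilon=0$ of an element of $M_m$.

**Lemma 2.** *Let $\Delta$ be a linear operator on a vector space, and let $a$ be a polynomial in $\varepsilon$ with coefficients in that space. If $a$ and $e^{\varepsilon\Delta}a$ have degree at most $m$, then $\Delta^{2m+1}a=0$.*

*Proof.* The hypotheses say that $\partial_\varepsilon^{m+1}a=0$ and $(\partial_\varepsilon+\Delta)^{m+1}a=0$. Expand $\big((\partial_\varepsilon+\Delta)-\partial_\varepsilon\big)^{2m+1}a$ by the binomial theorem. Every term vanishes. ∎

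### C. Proof of Theorem 2

Extend $\phi$ holomorphically to a polydisc $U\subset\mathbb C^d$ with real center, on which $\det\nabla^2\phi\ne0$. Put $y=(x,\eta)$. The Zariski closure $W$ of $y(U)$ is irreducible, and by analytic continuation it is the variety in the theorem.

Let $R_k$ be the space of functions on $U$ that are complex polynomials in $y$ of degree at most $k$. Then $R=\bigcup_kR_k$ is the coordinate ring of $W$. We write $\operatorname{ord}_p$ for the vanishing order at $p$. Recall that the Hilbert function of a variety of dimension $j$ and degree $\delta$ is asymptotic to $\delta k^j/j!$.

#### 1) Base loci

For an integer $\mu\ge1$, consider all finite sums

$$G(p,q)=\sum_ic_i(p)u_i(q),\qquad c_i\text{ holomorphic on }U,\quad u_i\in R_k,\quad k\ge1,$$

such that $\operatorname{ord}_pG(p,\cdot)>\mu k$ for every $p$. Let $\mathcal Y_\mu\subseteq U\times U$ be their common zero set. It is analytic, contains the diagonal, and increases with $\mu$. Let $d+j(\mu)$ be the largest dimension of an irreducible component containing the diagonal. Then $j(\mu)$ is nondecreasing and $0\le j(\mu)\le d$.

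Call $p\in U$ *general* if it has the following properties.

- For all $k$ and $N$, the map from $R_k$ to $N$-jets at $p$ has its maximal rank over $U$.
- For all $\mu$, every component of $\mathcal Y_\mu$ through $(p,p)$ contains the diagonal.
- The point $y(p)$ is smooth on $W$.

The other points lie in countably many proper analytic subsets.

Let $p$ be general, and let $u\in R_k$ have order at least $N$ at $p$. By Cramer's rule, $u=G(p,\cdot)$ for a sum $G$ of the above form with $\operatorname{ord}_{p'}G(p',\cdot)\ge N$ for all $p'$. Consequently, the slice

$$Z_\mu(p)=\{q:(p,q)\in\mathcal Y_\mu\}$$

is the common zero set of all $u\in R_k$, $k\ge1$, with $\operatorname{ord}_pu>\mu k$.

If $j(\mu)=d$, there is no nonzero such $u$, so $\dim R_k\le\binom{\mu k+d}{d}$. Hence

$$j(\mu)=d\ \Longrightarrow\ \dim W=d\ \text{ and }\ \deg W\le\mu^d. \tag{9}$$

The next lemma is the differentiation argument of [13].

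**Lemma 3.** *Let $Y$ be a component of $\mathcal Y_\mu$ containing the diagonal. If $(p,q)\in Y$ and $p$ is general, then $\operatorname{ord}_qu\ge\operatorname{ord}_pu-\mu k$ for all $u\in R_k$.*

*Proof.* Let $u\neq0$ have order $N$ at $p$, and extend it to $G$ as above. Differentiation in the first variable preserves the form of $G$. Each differentiation lowers its order along the diagonal by at most one. Thus $\partial_p^\alpha G=0$ on $Y$ for $|\alpha|<N-\mu k$.

The second projection $Y\to U$ is onto, so it is a submersion at generic points. At such points the $p$-directions span the normal space of $Y$. Therefore all derivatives of $G$ of order less than $N-\mu k$ vanish there. By continuity they vanish on all of $Y$. ∎

#### 2) A real submanifold

In parts 2–6 we assume

$$j(\mu)=j(\mu')=j<d,\qquad \mu'\ge2\mu,$$

and we put $s=d-j$ and $\sigma=\mu'-\mu$. Our aim is to bound $\sigma$.

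Fix a component $Y$ of $\mathcal Y_\mu$ of dimension $d+j$ containing the diagonal. It is also a component of $\mathcal Y_{\mu'}$. Let $Y^\circ$ be the connected manifold of smooth points of $Y$ at which both projections are submersions. For $(p,q)\in Y^\circ$, let $Z$ be the germ at $q$ of $\{q':(p,q')\in Y\}$. It is a manifold of dimension $j$.

We choose $(p,q)\in Y^\circ$ so that:

- $p$ and $q$ are general;
- $(p,q)$ lies on no other component of $\mathcal Y_{\mu'}$;
- for every $n$, $\dim R_n|_Z$ takes its maximal value over $Y^\circ$;
- $q$ is real.

The first three conditions remove countably many proper analytic subsets of $Y^\circ$. For the third, note that $\dim R_n|_Z$ is the rank of a matrix of derivatives along $Z$, whose entries are locally holomorphic on $Y^\circ$.

To meet the fourth, note that the fibers of the second projection of $Y$ are nonempty and have dimension at least $j$. The set $Y\setminus Y^\circ$ has dimension less than $d+j$. It can therefore contain a whole fiber only over countably many submanifolds of dimension less than $d$, and these cannot cover $U\cap\mathbb R^d$. So $Y^\circ$ has a point with real $q$. Near it, the points with real $q$ form an open piece of $\mathbb R^d\times\mathbb C^j$, which meets each proper analytic subset in measure zero. The choice is thus possible.

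Let $\mathcal O$ be the ring of holomorphic germs at $q$, and let $I$ be the ideal of $Z$. Put $\operatorname{ord}_Zu=\sup\{N:u\in I^N\}$.

**Lemma 4.** *The following hold.*

*(a) $Z$ is invariant under complex conjugation.*

*(b) $\operatorname{ord}_Zu\ge\operatorname{ord}_qu-\mu k$ for all $u\in R_k$.*

*(c) For some $k_0$, finitely many functions $u_i\in R_{k_0}$ have common zero germ $Z$ and satisfy $\operatorname{ord}_Zu_i\ge\sigma k_0$.*

*(d) There is a holomorphic submersion $b=(b_1,\dots,b_s)$ near $q$, with $Z=\{b=0\}$, having this property. If $\tau_1,\dots,\tau_r\in R_n$ restrict to a basis of $R_n|_Z$, then $R_n\subseteq\sum_i\mathbb C\{b\}\tau_i$.*

*Proof.* The germ of $Z_{\mu'}(p)$ at $q$ is $Z$. Since $\mathcal O$ is Noetherian, finitely many of its defining functions suffice. Raise them to powers to obtain a common $k_0$. Lemma 3 then gives (c).

Let $q'\in Z_\mu(q)$ be close to $q$. Then $(q,q')$ lies on a component of $\mathcal Y_\mu$ containing the diagonal. If $u\in R_k$ and $\operatorname{ord}_pu>\mu'k$, two applications of Lemma 3 give

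$$\operatorname{ord}_{q'}u>(\mu'-2\mu)k\ge0.$$

Hence $q'\in Z_{\mu'}(p)$, and the germ of $Z_\mu(q)$ at $q$ is contained in $Z$. This germ has dimension at least $j$, because $(q,q)\in Y$. It therefore equals $Z$.

Now (b) follows from Lemma 3. Statement (a) follows because $q$ is real and $R_k$ is stable under $u\mapsto\overline{u(\bar{\,\cdot\,})}$.

For (d), the tangent space of $Y$ induces a surjection $T_pU\to T_qU/T_qZ$. Choose an $s$-dimensional submanifold $B\ni p$ whose tangent space maps isomorphically. Then $Y\cap(B\times U)\to U$ is locally biholomorphic. Let $b$ be its inverse followed by the projection to $B$, in coordinates centered at $p$.

The level sets of $b$ are slices of $Y$. The $\tau_i$ remain independent on nearby level sets. By maximality of $\dim R_n|_Z$, they span the restriction of $R_n$ to each of them. The coefficients are holomorphic in $b$ by Cramer's rule. ∎

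#### 3) The submanifold is algebraic

The localization $\mathcal O_I$ is a regular local ring of dimension $s$. By Lemma 4(c) and the Nullstellensatz, the $u_i$ generate an ideal containing a power of $I$. Hence $s$ generic linear combinations $\pi_1,\dots,\pi_s\in R$ of the $u_i$ form a system of parameters of $\mathcal O_I$, and so a regular sequence. The ideal $J$ they generate contains $I^\rho$ for some $\rho$.

Suppose that $t_0,\dots,t_j\in R$ are algebraically independent on $Z$. Let $P$ be a nonzero polynomial of degree at most $n$ in $d+1$ variables. The part of $P(\pi,t)$ of lowest degree in $\pi$ has a coefficient that is a unit of $\mathcal O_I$.

For a regular sequence, the associated graded ring of $J$ is a polynomial ring over $\mathcal O_I/J$ [23, Thm. 16.2]. It follows that $P(\pi,t)\notin J^{n+1}$, and so $\operatorname{ord}_ZP(\pi,t)<\rho(n+1)$. By Lemma 4(b), $\operatorname{ord}_qP(\pi,t)=O(n)$, uniformly in $P$.

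A space of dimension $\binom{n+d+1}{d+1}$ then injects into a space of jets of dimension $O(n^d)$, which is impossible. Therefore the Zariski closure $V$ of $y(Z)$ has dimension $j$. If $\delta$ is its degree, then

$$\dim R_n|_Z\sim\delta n^j/j!. \tag{10}$$

By our choice of $(p,q)$, the number $\delta$ depends only on $Y$, and not on $\mu'$.

Fix $j$ generic affine functions $w$ of $y$ vanishing at $q$. Then $(b,w)$ are coordinates at $q$, and $[\mathbb C(V):\mathbb C(w)]=\delta$.

#### 4) Lower bound

Let $k=nk_0$ and $N=\sigma k$. We claim that, for large $n$,

$$\dim R_{3k}/(R_{3k}\cap I^N)\ \ge\ \frac{N^sk^j}{s!\,j!}. \tag{11}$$

Let $\mathfrak u$ be the ideal generated by the $u_i$. The ring $\mathcal O/\mathfrak u$ is a finite $\mathbb C\{w\}$-module. Polynomials in $x$ span its quotient by $(w)$. By Nakayama's lemma, it is generated by $R_{\rho'}$ for some $\rho'$.

It follows that $\mathcal O/\mathfrak u^n$ is generated by the products $u^\alpha R_{\rho'}$ with $|\alpha|<n$. Since $\mathfrak u^n\subseteq I^N$, the space $R_{k+\rho'}$ generates $\mathcal O/I^N$. The latter is a free $\mathbb C\{w\}$-module of rank

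$$\binom{N+s-1}{s}\ge \frac{N^s}{s!}.$$

So $R_{k+\rho'}$ contains that many elements independent over $\mathbb C\{w\}$ modulo $I^N$. Multiplying them by the monomials in $w$ of degree at most $k$ proves (11).

Give $b$ weight $1$, $\varepsilon$ weight $2$, and $w$ weight $0$. For $0\ne a\in\mathcal O[\varepsilon]$, let $\operatorname{in}(a)$ be its part of lowest weight, and let $\operatorname{wt}(a)$ be that weight. Put

$$H_k=\dim M_{4k}/\{a\in M_{4k}:\operatorname{wt}(a)\ge N+2k\}.$$

Choose elements of $R_{3k}$ independent modulo $I^N$, as many as (11) provides. Lift them to $M_{3k}$ and multiply by $1,\varepsilon,\dots,\varepsilon^{k-1}$. In a nontrivial linear combination, the coefficient of the lowest power of $\varepsilon$ used is not in $I^N$. Such a combination has weight less than $N+2k$. Hence

$$H_k\ge\frac{\sigma^s\,k^{d+1}}{s!\,j!}. \tag{12}$$

#### 5) Coefficients of the initial forms

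Let $A_n$ be the $\mathbb C\{b\}$-module generated by $R_n$. By Lemma 4(d), the initial form of an element of $A_n[\varepsilon]$ is a polynomial in $(b,\varepsilon)$ with coefficients in $R_n|_Z$.

Complete $w$ to affine coordinates on $\mathbb C^{2d}$. For each of the remaining $2d-j$ coordinates, take its irreducible equation on $V$ over $\mathbb C[w]$. These polynomials have degree at most $\delta$, and their differentials are independent at generic points of $y(Z)$.

By Lemma 4(d), each of them equals $\sum_lc_l(b)\tau_l$ near $q$, with $\tau_l\in R_\delta$ and $c_l(0)=0$. Subtracting gives $2d-j=d+s$ relations

$$F_i(b(x),x,\eta(x))=0.$$

They have degree at most $\delta$ in $(x,\eta)$, and their differentials remain independent at generic points of $Z$.

At such points, the common kernel of the $dF_i$ has dimension $d$. It is thus the tangent space of the graph of $x\mapsto(b,\eta)$. Consequently

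$$S_0=\det\frac{\partial F}{\partial(b,\eta)}$$

does not vanish identically on $Z$. Put $c_0=2d\delta$. By Cramer's rule, the functions $S_0$, $S_0\partial_lb_i$ and $S_0\partial_l\eta_i$ lie in $A_{c_0}$. Hence $S_0\partial_lA_n\subseteq A_{n+c_0}$.

Put $S_1=S_0^d\det\nabla^2\phi\in A_{dc_0}$, $S=S_0^2S_1$ and $c=(d+2)c_0$. Since $h^2=S_1/S_0^d$, we obtain

$$S|_Z\not\equiv0,\qquad S\in A_c,\qquad S\,\partial_l\log h\in A_c,\qquad S\,\partial_lA_n\subseteq A_{n+c}.$$

Let $\gamma=2c+1$. By the quotient rule, $x_l$ and $Q_l$ map $S^{-2m}A_n[\varepsilon]$ into $S^{-2m-2}A_{n+\gamma}[\varepsilon]$. Induction gives $S^{2m}M_m\subseteq A_{\gamma m}[\varepsilon]$. Therefore

$$0\ne a\in M_m\ \Longrightarrow\ \operatorname{in}(a)\text{ has all its coefficients in }(S|_Z)^{-2m}R_{\gamma m}|_Z. \tag{13}$$

#### 6) Upper bound

By (7), the operator $\varepsilon^nT_n$ does not lower weights. Its weight-preserving part is $\varepsilon^n\Delta^n/n!$, where

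$$\Delta=\frac12\sum_{i,i'=1}^s\lambda_{ii'}(w)\,\partial_{b_i}\partial_{b_{i'}},\qquad \lambda_{ii'}=\sum_{l,l'}\phi^{ll'}\,\partial_lb_i\,\partial_{l'}b_{i'}\Big|_Z.$$

By Lemma 4(a), the conormal space of $Z$ at $q$ contains a nonzero real covector. Since $\nabla^2\phi(q)$ is positive definite, we may assume $\lambda_{11}(0)\ne0$ after a linear change of $b$.

Let $0\ne a\in M_m$. The part of $Ta$ of weight $\operatorname{wt}(a)$ is $e^{\varepsilon\Delta}\operatorname{in}(a)$. By (8) and Lemma 2,

$$\Delta^{2m+1}\operatorname{in}(a)=0.$$

A polynomial in $b$ killed by $\Delta^{2m+1}$ is determined by its terms of degree at most $4m+1$ in $b_1$. Indeed, if its lowest power of $b_1$ were $b_1^l$ with $l\ge4m+2$, its image would have a nonzero term in $b_1^{l-4m-2}$.

Take $m=4k$ and count the initial forms of weight less than $N+2k$. They are determined by the coefficients of at most $(4k+1)(16k+2)(N+2k)^{s-1}$ monomials in $(\varepsilon,b)$. By (13),

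$$H_k\le(4k+1)(16k+2)(N+2k)^{s-1}\dim R_{4\gamma k}|_Z.$$

Combine this with (10) and (12), divide by $k^{d+1}$, and let $k\to\infty$. We obtain

$$\sigma^s\le64\,s!\,(\sigma+2)^{s-1}\delta(4\gamma)^j.$$

Since $\sigma+2\le3\sigma$, it follows that

$$\mu'-\mu\ \le\ \Lambda(d,\delta):=64\,d!\,\delta\,(4\gamma)^d,\qquad \gamma=4d(d+2)\delta+1. \tag{14}$$

#### 7) Dimension of $W$

Suppose that $j(\mu)<d$ for all $\mu$. Then $j(\mu)$ is eventually constant. Fix $\mu$ in that range, fix $Y$, and let $\mu'\to\infty$. Since $\delta$ depends only on $Y$, this contradicts (14). By (9), $\dim W=d$.

#### 8) Degree of $W$

Knowing that $\dim W=d$, we return to the setting of parts 2–6 and bound $\delta$.

Let $\mathfrak p=R\cap I$ be the ideal of $V$. Near the smooth point $y(q)$, the variety $W$ coincides with $y(U)$. Thus $R_{\mathfrak p}$ is regular of dimension $s$. Also $V$ is a component of the zero set of the $u_i$ on $W$, so $R_{\mathfrak p}/(u_i)$ is finite-dimensional over $\mathbb C(w)$. It is spanned by $R_{\rho'}$ for some $\rho'$.

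The ideal $\mathfrak p$ contains $s$ functions with independent differentials at generic points of $Z$. They are regular parameters of both $R_{\mathfrak p}$ and $\mathcal O_I$. Hence

$$R_{\mathfrak p}\cap I^N\mathcal O_I=\mathfrak p^NR_{\mathfrak p}.$$

The quotient $R_{\mathfrak p}/\mathfrak p^NR_{\mathfrak p}$ has dimension $\delta\binom{N+s-1}{s}$ over $\mathbb C(w)$. As in part 4, it is spanned by $R_{k+\rho'}$. Thus (11) holds with an additional factor $\delta$ on the right.

On the other hand, apply Lemma 4(b) to $R_{3k}$. An element of order at least $N+3\mu k$ at $q$ lies in $I^N$. The lowest homogeneous Taylor term at $q$ of any nonzero element has degree at most $3\mu k$ in $w$. Counting these terms and using $N\ge\mu k$ gives

$$\delta\,\frac{N^sk^j}{s!\,j!}\le(N+3\mu k)^s(3\mu k+1)^j\le(4N)^s(4\mu k)^j.$$

Hence $\delta\le d!\,(4\mu)^d$. Define

$$\mu_0=1,\qquad\mu_{i+1}=2\mu_i+\Lambda\big(d,\,d!\,(4\mu_i)^d\big).$$

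By (14), $j(\mu_{i+1})>j(\mu_i)$ whenever $j(\mu_i)<d$. So $j(\mu_d)=d$, and (9) proves the theorem with $D=\mu_d^{\,d}$. ∎

### D. Proof of Theorem 3

By Theorem 2, $r=[K:\mathbb R(x)]$ is finite. Hence $K$ is closed under differentiation and contains each $\partial_l\log h$.

Choose monomials $t_i=\eta^{\beta_i}$, $1\le i\le r$, forming a basis of $K$ over $\mathbb R(x)$. The elements $Q^{\beta_i}1$ lie in $K[\varepsilon]$, and their matrix in this basis is the identity at $\varepsilon=0$. Invert this matrix and clear denominators. We obtain an integer $m_0$ and a real polynomial $c(x,\varepsilon)$ such that

$$c(x,0)\not\equiv0,\qquad c\,t_it_l\in M_{m_0}\quad\text{for all }i,l.$$

Fix $p\in\Omega$ with $c(p,0)\ne0$. Let $u=\sum_ia_i(x)t_i\ne0$, where the $a_i$ are real polynomials of degree at most $k$. Let $N$ be its order at $p$, and let $u_N$ be its leading Taylor term. By (7),

$$T(cu^2)(p)=c(p,0)\,\mathbb E\big[u_N(G)^2\big]\,\varepsilon^N+O(\varepsilon^{N+1}), \tag{15}$$

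where $G$ is a centered Gaussian vector with covariance $(\phi^{kl}(p))$. The displayed coefficient is nonzero.

Since $cu^2\in M_{2k+m_0}$, (8) gives $N\le2k+m_0$. Thus $u$ is determined by its jet of that order at $p$, and

$$r\binom{k+d}{d}\le\binom{2k+m_0+d}{d}.$$

Letting $k\to\infty$ gives $r\le2^d$.

For the second bound, the $\eta_i$ are local coordinates, so $K$ is also finite over $\mathbb R(\eta)$. Replace $M_m$ by the span of the elements $\varepsilon^i\eta^\beta X^\alpha1$ with $i+|\alpha|+|\beta|\le m$. By Lemma 1, $T^{-1}$ sends these to $\varepsilon^iQ^\beta x^\alpha$, which have degree at most $m$ in $\varepsilon$.

The $n$th coefficient of $T^{-1}$ has principal part $(-1)^n$ times (7). So (15) holds for $T^{-1}$ up to the sign $(-1)^N$. The same argument, with $x$ and $\eta$ exchanged, gives $[K:\mathbb R(\eta)]\le2^d$. The first example of Section IV attains this bound. ∎

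### E. Proof of Theorem 4

Take the base point to be the origin, and let $u=\partial_i\phi$. By Theorem 2, $P(x,u(x))=0$ for an irreducible real polynomial $P$ of degree at most $D$.

The resultant in $u$ of $P$ and $P_u=\partial P/\partial u$ is a nonzero polynomial in $x$ of degree at most $D^2$. As a germ, it is a multiple of $P_u(x,u(x))$. Hence $P_u(x,u(x))$ has order $\kappa\le D^2$. Let $\ell$ be its leading Taylor term.

Write $u=\sum_nu_n$ in homogeneous terms. For $n>\kappa$, the part of degree $n+\kappa$ of $P(x,u)=0$ reads

$$\ell\,u_n=E_n, \tag{16}$$

where the coefficients of $E_n$ are polynomials in those of $P,u_0,\dots,u_{n-1}$. Thus $P$ and the $D^2$-jet of $u$ determine $u$.

Let $\tilde u$ and $\tilde P$ come from a second exact function with the same $N_d$-jet. Then $P(x,\tilde u(x))$ has order greater than $D^2$. It divides the resultant of $P$ and $\tilde P$, which has degree at most $D^2$. This resultant is therefore zero, so $P$ and $\tilde P$ are proportional. By (16), $u=\tilde u$ near the origin. Analytic continuation proves the first statement.

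For the second statement, take as parameters an $N_d$-jet with positive definite Hessian and the coefficients of polynomials $P_1,\dots,P_d$ of degree at most $D$. Fix the orders $\kappa_i\le D^2$ and the lexicographically leading monomials of the forms $\ell_i$. There are finitely many choices, and each defines a semialgebraic set of parameters.

On such a set, define the higher terms of $\eta_1,\dots,\eta_d$ recursively as the quotients in the polynomial division of $E_n$ by $\ell_i$. Their coefficients are polynomials in the parameters and the reciprocals of the leading coefficients of the $\ell_i$. Now impose the identities of formal power series

$$P_i(x,\eta_i)=0,\qquad\partial_l\eta_i=\partial_i\eta_l,\qquad\nabla z_n=0\quad(n\ge1).$$

These are countably many polynomial equations in the parameters, those reciprocals, and $1/\det\nabla^2\phi(0)$. By Hilbert's basis theorem, finitely many of them suffice.

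An algebraic formal power series converges [24, Ch. 8]. So every solution defines an exact function near the origin, and by (16) every exact function arises in this way. The set of $N_d$-jets is therefore a finite union of projections of semialgebraic sets. It is semialgebraic by the Tarski–Seidenberg theorem [24, Ch. 2]. ∎
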